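# EFFICIENT LINEAR PREDICTION NEEDS $k^{(1+o(1))k}$ BOOLEAN FEATURES TO MATCH THE BEST $k$, IF CLIQUE IS HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many features a polynomial-time algorithm must use to build a linear predictor whose risk is within $\epsilon$ of the best $k$-sparse one, when neither strong convexity nor a bound on the weights is assumed. Our lower bounds assume that no single polynomial bounds the circuit size of $h$-Clique for all fixed $h$. For $d$ Boolean features and $1/d\le\epsilon\le 0.01$, the answer is $k^{(1+o(1))k}/\epsilon$ for the squared loss and $k^{(1+o(1))k}/\epsilon^2$ for the absolute and hinge losses, until these numbers reach $d^{1-\delta}$, for any fixed $\delta>0$. The logistic loss behaves like the squared loss up to a factor $\log^2(1/\epsilon)$. Greedy selection attains these bounds. The same characterization holds for every finite set of rational feature values that includes $\pm1$, in terms of the worst-conditioned matrix with entries in that set.

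## 1. Introduction

A predictor that reads few features is cheap to store and to apply, particularly when each feature must be measured at a cost. Finding the best predictor on $k$ features is NP-hard [20]. One therefore accepts somewhat more features and somewhat more risk, and asks how the two concessions are related.

Formally, a *data set* is a finite list of examples $(x,y)\in[-1,1]^d\times\{\pm1\}$ with rational probabilities. The risk of $w\in\mathbb R^d$ is
$$R(w)=\mathbb E[\ell(y\langle w,x\rangle)].$$
The squared, absolute, hinge and logistic losses are $\ell(a)=(1-a)^2$, $|1-a|$, $\max\{0,1-a\}$ and $\ln(1+e^{-a})$. Given $k$ and $\epsilon$, we seek $w$ such that
$$\|w\|_0\le s\qquad\text{and}\qquad R(w)\le\inf_{\|\bar w\|_0\le k}R(\bar w)+\epsilon. \tag{1.1}$$
With unlimited time $s=k$ suffices. We study the smallest $s$ attainable in polynomial time.

Shalev-Shwartz, Srebro and Zhang [23] showed that greedy selection competes with any $\bar w$ using $O(\|\bar w\|_1^2/\epsilon)$ features for smooth losses and $O(\|\bar w\|_1^2/\epsilon^2)$ for Lipschitz losses. They obtained bounds in terms of $\|\bar w\|_0$ under strong convexity. They closed by asking for such bounds in binary classification, where strong convexity usually fails. Their lower bounds do not address this question, because in their examples no accurate sparse predictor exists.

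We answer the question for worst-case data, under a standard hardness assumption on Clique. If the features take finitely many values, a bound in terms of $k$ exists. For Boolean features it is $k^{(1+o(1))k}$ times the usual function of $\epsilon$. This bound comes from the crudest estimate on the weights, and one might expect better algorithms to reduce it greatly. Our main result is that no polynomial-time algorithm improves even the leading constant in the exponent, as long as the bound is below $d^{1-\delta}$.

The proof starts from $k-O(1)$ features that fit the labels exactly, but only by giving one of them a huge weight. We replace that feature by a large pool of features. If a given graph has a clique, a constant number of pool features reproduce the missing one exactly. Otherwise any $s$ of them reproduce it with relative noise $\Omega(1/\sqrt s)$, which the huge weight then magnifies.

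### 1.1. Notation and assumptions

We write $[n]=\{1,\dots,n\}$. An *alphabet* is a finite set $\mathcal A\subset[-1,1]$ of rationals that contains $\pm1$. Features are *Boolean* if $\mathcal A=\{\pm1\}$.

**Definition 1.1.** *$\chi_{\mathcal A}(k)$ is the largest $\ell_1$ norm of a row of $M^{-1}$, over all invertible matrices $M\in\mathcal A^{j\times j}$ with $j\le k$.*

By transposition, columns give the same number. Hadamard's inequality and a theorem of Alon and Vu [2], which builds on Håstad [13], give
$$\chi_{\{\pm1\}}(k)=k^{(1/2+o(1))k}. \tag{1.2}$$

The parameters $k,\epsilon,s,\mathcal A$ may be fixed or may depend on $d$. We always require that $k\le d/2$, that $1/d\le\epsilon\le 1/2$, and that the elements of $\mathcal A$ have at most $d$ bits.

**Definition 1.2.** *A randomized algorithm has exponent $\gamma$ if it runs in time $O(L^\gamma)$ on inputs of length $L$. It achieves sparsity $s$ if, for all large $d$ and all data sets over $\mathcal A^d$, its output satisfies (1.1) with probability at least $2/3$.*

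For fixed $k$ and $\epsilon$, the running time may depend on them arbitrarily. In *separable classification* the risk is $\Pr[y\langle w,x\rangle\le0]$, and we are promised that some $k$-sparse vector has risk zero.

**Assumption 1.1.** *For every $\gamma$ there is an $h$ such that circuits of size $O(N^\gamma)$ cannot decide whether an $N$-vertex graph contains an $h$-clique.*

This is a non-uniform form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the non-uniform exponential time hypothesis by the usual reduction [10]. When $k,\epsilon,\mathcal A$ are fixed, our reductions are uniform and need the assumption only for randomized algorithms.

### 1.2. Outline

Section 2 states the lower bounds and Section 3 specializes them. Section 4 gives the matching upper bounds. Section 5 reviews earlier work. Proofs are in the appendices.

## 2. Main Results

### 2.1. The trade-off for linear predictors

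Define
$$\phi(\epsilon)=\begin{cases}1/\epsilon&\text{for the squared and logistic losses,}\\ 1/\epsilon^2&\text{for the absolute and hinge losses,}\\ \ln(1/\epsilon)&\text{for separable classification.}\end{cases}$$

**Theorem 2.1.** *Under Assumption 1.1, for all $\gamma,\delta>0$ there is an integer $t$ with the following property. Let $\mathcal A$ be any alphabet and let $k>t$. Suppose that $\epsilon\le0.01$ for the four convex losses, or $\epsilon\le1/k^2$ for separable classification. Then no algorithm with exponent $\gamma$ achieves sparsity*
$$\min\left\{d^{1-\delta},\ \frac{\chi_{\mathcal A}(k-t)^2\,\phi(\epsilon)}{t}\right\}.$$

With somewhat fewer features it is hard to improve noticeably on the zero predictor, even for noiseless data.

**Theorem 2.2.** *Under Assumption 1.1, for all $\gamma,\delta>0$ there is an integer $t$ such that, for every alphabet $\mathcal A$ and $k>t$, no algorithm with exponent $\gamma$ distinguishes the following two kinds of data sets over $\mathcal A^d$:*

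1. *Some $k$-sparse $\bar w$ satisfies $\langle\bar w,x\rangle=y$ on every example.*
2. *For every nonnegative convex loss, $R(w)\ge(1-\epsilon)R(0)$ whenever $\|w\|_0\le\min\{d^{1-\delta},\ \epsilon^2\chi_{\mathcal A}(k-t)^2/t\}$.*

| Problem | Features necessary (Theorem 2.1) | Features sufficient (Theorem 4.2) |
|---|---|---|
| squared loss | $k^{(1-o(1))k}/\epsilon$ | $k^{(1+o(1))k}/\epsilon$ |
| logistic loss | $k^{(1-o(1))k}/\epsilon$ | $k^{(1+o(1))k}\ln^2(1/\epsilon)/\epsilon$ |
| absolute or hinge loss | $k^{(1-o(1))k}/\epsilon^2$ | $k^{(1+o(1))k}/\epsilon^2$ |
| separable classification | $k^{(1-o(1))k}\ln(1/\epsilon)$ | $k^{(1+o(1))k}\ln(1/\epsilon)$ |

*Table 2.1. Polynomial-time sparsity for Boolean features. The lower bounds need Assumption 1.1 and the ranges of $\epsilon$ in Theorem 2.1, and are capped at $d^{1-\delta}$. The $o(1)$ terms refer to $k\to\infty$ with $\gamma,\delta$ fixed.*

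### 2.2. Arbitrary use of the selected features

If only the cost of measurement matters, the predictor need not be linear. Exponentially many features are still necessary. In this theorem the input is a circuit that samples the distribution, and the algorithm only has to name features.

**Theorem 2.3.** *Under Assumption 1.1, for all $\gamma>0$ and $0<\delta<1$ there is an integer $t$ with the following property. Let $k>t$ and $s=\lfloor\min\{2^{k/t},d^{1-\delta}\}\rfloor$. No algorithm with exponent $\gamma$ does the following with probability $2/3$ for all large $d$: given a distribution on $\{\pm1\}^d\times\{\pm1\}$ that is separated by a $k$-sparse vector, output at most $s$ features of which some function has error below $\frac12-\frac1{2s}$.*

### 2.3. A robust gap for linear systems

All three theorems rest on the following unconditional reduction. Constants in $O(\cdot)$ may depend on $C$ and $h$.

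**Theorem 2.4.** *For every integer $C\ge22$ there is a $C'$ such that, for every $h\ge7$, there are an integer $\kappa$ and a randomized $O(N^{C'})$-time algorithm as follows. Given a large $N$-vertex graph, it outputs $A\in\{0,\pm1\}^{n'\times n}$ and $c\in\{0,1\}^n$, with $n,n'=O(N^{C-1})$ and at most $\kappa$ nonzeros in each column of $A$. With probability at least $0.95$:*

1. *If the graph has an $h$-clique, some $\bar v\in\mathbb Z^n$ satisfies $\|\bar v\|_1\le\kappa$, $A\bar v=0$ and $\langle c,\bar v\rangle=1$.*
2. *Otherwise, every $v\in\mathbb R^n$ with $\|v\|_0\le N^{C-21}$ satisfies*
$$|\langle c,v\rangle|\le\kappa\|Av\|_1. \tag{2.1}$$

Two properties give the exact exponent. The sparsity of $\bar v$ is constant, so nearly all $k$ features remain available to create large weights. The factor in (2.1) is also constant, so none of that weight is wasted.

## 3. Examples

The lower bounds in this section use Assumption 1.1.

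*A fixed number of Boolean features.* Fix any polynomial-time algorithm and take the hinge loss with $\epsilon=0.01$. By (1.2) and Theorem 2.1, its guarantee cannot be better than $k^{(1-o(1))k}$ features. In particular, $\mathrm{poly}(k)$ and $2^{O(k)}$ are impossible.

*Growing sparsity.* Let $k=\lfloor a\log d/\log\log d\rfloor$ and $\epsilon=d^{-b}$, with $a>0$ and $0<b\le1$. Then $k^k=d^{a+o(1)}$. For Boolean features, the infimum of the $\sigma$ for which sparsity $d^\sigma$ is achievable in polynomial time is $\min\{1,a+b\}$ for the squared and logistic losses. It is $\min\{1,a+2b\}$ for the absolute and hinge losses.

*Real features.* For $\mathcal A=\{\pm1,1/d\}$ we have $\chi_{\mathcal A}(1)=d$. Thus $d^{1-\delta}$ features are necessary for constant $k$ and $\epsilon$. On the domain $[-1,1]^d$ of [23], no guarantee can depend on $k$ and $\epsilon$ alone.

## 4. Tightness

The following lemma takes the place of strong convexity. It does not depend on the distribution.

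**Lemma 4.1.** *Let $\|\bar w\|_0\le k$ and $\tau>0$. There is a $w$ with $\|w\|_1\le k\chi_{\mathcal A}(k)\tau$ such that, for all $x\in\mathcal A^d$, the numbers $\langle w,x\rangle$ and $\langle\bar w,x\rangle$ have the same sign and*
$$\min\{|\langle\bar w,x\rangle|,\tau\}\le|\langle w,x\rangle|\le|\langle\bar w,x\rangle|.$$

**Theorem 4.2.** *Given $\chi_{\mathcal A}(k)$, sparsity $\min\{d,\ O(k^2\chi_{\mathcal A}(k)^2\phi(\epsilon))\}$ is achievable in polynomial time for each of the five problems, with an extra factor $\ln^2(2/\epsilon)$ in the second term for the logistic loss. When the second term is below $d$, greedy selection achieves it.*

Below $d^{1-\delta}$, Theorems 2.1 and 4.2 therefore differ only by a constant shift in $k$, a factor $O(k^2)$, and the logarithmic factor for the logistic loss.

## 5. Related Work

### 5.1. Greedy selection and large weights

Theorem 4.2 is a short consequence of the $\ell_1$ guarantees in [22, 23]. Lemma 4.1 combines the classical bound on threshold weights [19] with a conformal decomposition [21]. Håstad [13] and Alon and Vu [2] showed that weights of size $k^{(1/2+o(1))k}$ can be necessary. This limits analyses based on the $\ell_1$ norm, but not algorithms that look for a sparse predictor by other means. Our reduction makes every efficient algorithm face an analogue of the noisy-feature example in [23, Section 4], even when a perfect sparse predictor exists.

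### 5.2. Hardness of sparse approximation

Arora et al. [4] and Amaldi and Kann [3] proved hardness of approximating sparse solutions within almost polynomial factors. Foster, Karloff and Thaler [11] also allowed an error in the fit. In such reductions $k$ grows with the size of the NP-hard instance, and the lower bounds are at most polynomial in $k$. Bhattiprolu [8] treats a robust measure of sparsity, again with almost polynomial factors.

With a restricted condition number $\kappa_0$, Axiotis and Sviridenko [5] achieve sparsity $O(k\kappa_0)$. Lin, Mirrokni and Woodruff [17] show that the exponent of $\kappa_0$ is optimal under a small-set expansion hypothesis. We address the case with no condition number.

### 5.3. Parameterized hardness

For fixed $k$, Gupte and Vaikuntanathan [12] proved running-time lower bounds for sparse regression. For sparse solutions over finite fields, constant-factor hardness is proved in [7, 15]. Much larger gaps are known for set cover [16], but there $O(k\ln(1/\epsilon))$ sets suffice once an error $\epsilon$ is allowed. Our application needs a super-exponential gap that survives a constant residual, which is what Theorem 2.4 provides.

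### 5.4. Techniques

Matoušek, Přívětivý and Škovroň [18] showed that generic projections determine very large point sets. Lemma B.2 is in that spirit, but bounds the degrees of freedom of the exceptional sets.

Several other ingredients are borrowed. Random deletion is used to create parameterized gaps in [9]. Our amplification is a hashed version of the self-composition in [4]. It uses the $\ell_1$ isometry of expanders [6] and a closure operation familiar from proof complexity [1]. Secret sharing, which underlies Theorem 2.3, was used for hardness of learning by Hirahara [14].

## 6. Discussion and future work

Under Assumption 1.1, and in the ranges of Theorem 2.1, the worst-case value of a sparse reference predictor to an efficient algorithm is essentially the $\ell_1$ bound that its sparsity implies.

Three questions remain. For nonlinear use of Boolean features, our bounds $2^{k/t}$ and $k^{(1+o(1))k}$ do not match. For separable classification we obtain the exact exponent only when $\epsilon\le1/k^2$. Finally, $t$ grows very quickly with $\gamma$, so we do not know what can be achieved in time such as $d^{\sqrt k}$.

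## Appendix A. Proofs

### A.1. Proofs of Theorems 2.1 and 2.2

Take $C\ge\max\{22,21/\delta\}$ and $d=N^C$, so that $d^{1-\delta}\le N^{C-21}$. Apply Theorem 2.4 to a graph. We will turn the supposed algorithm into a test for $h$-cliques with a constant gap in acceptance probability. The exponent of its running time depends only on $\gamma$ and $\delta$. Repeating the test $O(N^2)$ times and fixing its random bits gives circuits, contradicting Assumption 1.1 for a suitable $h$. We may take $h\ge7$ by adding universal vertices. This fixes $\kappa$, and we take $t$ sufficiently large in terms of $\kappa$.

**An ill-conditioned problem.** Put $t_1=\kappa(\kappa+1)$ and $B=\chi_{\mathcal A}(k-t_1)$. For large $t$ we have $B\ge\chi_{\mathcal A}(k-t)$ and, by (1.2), $B\ge2\kappa$. Choose $M\in\mathcal A^{j\times j}$, with $j\le k-t_1$, such that the first row $\rho$ of $M^{-1}$ has $\ell_1$ norm $B$. This matrix is hard-wired into the reduction.

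Let $M_i$ be the $i$th row of $M$. Let $y_i=\operatorname{sgn}(\rho_i)$, with $y_i=1$ if $\rho_i=0$, and let $\omega_i=|\rho_i|/B$. Then $\omega$ is a probability vector and
$$\sum_i\omega_iy_iM_i=(1/B,0,\dots,0). \tag{A.1}$$

**The data set.** Draw $d^6$ uniform vectors from $\{\pm1\}^{n'}$ and add their negatives, obtaining a multiset $\mathcal G$. Halfspaces in $\mathbb R^{n'}$ have VC dimension $n'+1\le d$. By the VC inequality [24], with probability $1-o(1)$ every halfspace has the same probability under $\mathcal G$ as under the uniform distribution, up to $d^{-2}$. Assume that this holds.

To form an example, draw independently $i\sim\omega$, a uniform $g\in\mathcal G$, and a uniform $\zeta\in[(\kappa+1)!]$. The label is $y_i$. The features are of two kinds.

* The *public* features are $M_{i2},\dots,M_{ij}$.
* Each column $l$ of $A$ gives a *block* of features. List the numbers $A_{rl}g_r$ over the rows $r$ with $A_{rl}\ne0$, and append $M_{i1}$ if $c_l=1$. The block is this list, rotated cyclically by $\zeta$ positions.

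Pad to $d$ features by duplicating one of them, which has no effect on the risks attainable at a given sparsity. All values lie in $\mathcal A$, and block $l$ sums to $(A^\top g+M_{i1}c)_l$.

Suppose the graph has a clique, and let $w^\circ=M^{-1}(y_1,\dots,y_j)^\top$. Put weights $w_2^\circ,\dots,w_j^\circ$ on the public features and $w_1^\circ\bar v_l$ on every feature of block $l$. The resulting $\bar w$ has at most $j+t_1\le k$ nonzeros and satisfies $\langle\bar w,x\rangle=y$ on every example.

**Lemma A.1.** *Suppose (2.1) holds and $\|w\|_0\le s\le d^{1-\delta}$. Put $\lambda=B/(11\kappa\sqrt{\kappa s})$. There is a $\mu\in\mathbb R$ such that, for every convex $\ell$,*
$$R(w)\ge\tfrac12\big[\ell(\mu(1+\lambda))+\ell(\mu(1-\lambda))\big].$$

*Proof.* Let $v_l$ be the mean weight in block $l$, so that $\|v\|_0\le s$. Averaged over $\zeta$, the blocks contribute
$$\langle c,v\rangle M_{i1}+\langle Av,g\rangle \tag{A.2}$$
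to $\langle w,x\rangle$. Since $\mathcal G$ is symmetric, $g'=y_ig$ is uniform on $\mathcal G$ and independent of $(i,\zeta)$. By (A.1),
$$\mathbb E[y\langle w,x\rangle\mid g']=\mu+Z,\qquad\text{where }\mu=\langle c,v\rangle/B,\quad Z=\langle Av,g'\rangle.$$

By Lemma B.1 and the choice of $\mathcal G$, we have $\mathbb E|Z|\ge\|Av\|_2/11$. The vector $Av$ has at most $\kappa s$ nonzeros, so (2.1) gives
$$\mathbb E|Z|\ge\frac{\|Av\|_1}{11\sqrt{\kappa s}}\ge\lambda|\mu|.$$
The function $f(\sigma)=\frac12[\ell(\mu+\sigma)+\ell(\mu-\sigma)]$ is convex and even, and $Z$ is symmetric. Two applications of Jensen's inequality give $R(w)\ge\mathbb Ef(|Z|)\ge f(\lambda|\mu|)$. □

**Theorem 2.2.** For large $t$, the stated sparsity gives $\lambda\ge1/\epsilon\ge1$. We may assume $\ell(0)>0$. Convexity and nonnegativity give $\ell(a)\ge\ell(0)(1+ba)_+$ for some $b$. With $z=b\mu$, Lemma A.1 yields
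$$\frac{R(w)}{R(0)}\ge\tfrac12\big[(1+z(1+\lambda))_++(1+z(1-\lambda))_+\big].$$
If $z\ge-1/(1+\lambda)$, the right side is at least $1+z\ge\lambda/(1+\lambda)$. Otherwise its second term alone gives this bound. Since $\lambda/(1+\lambda)\ge1-\epsilon$, the two kinds of data sets correspond to graphs with and without a clique. □

**Theorem 2.1 for the convex losses.** Flip each label with probability $1/4$. This replaces $\ell$ by the convex function $\tilde\ell(a)=\frac34\ell(a)+\frac14\ell(-a)$. Write $\phi(\epsilon)=\epsilon^{-\alpha}$ and let $a^*$ minimize $\tilde\ell$. We claim that
$$\tilde\ell(a)-\tilde\ell(a^*)\ge\tfrac1{25}\min\{1,|a/a^*-1|\}^{2/\alpha}. \tag{A.3}$$

* For the squared loss, $a^*=1/2$ and the left side is $(a-1/2)^2$.
* For the absolute and hinge losses, $a^*=1$ and the left side is at least $|a-1|/4$.
* For the logistic loss, $a^*=\ln3>1$ and $\tilde\ell''\ge0.09$ on $[a^*-1,a^*+1]$.

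If there is a clique, the $k$-sparse vector $a^*\bar w$ has risk $\tilde\ell(a^*)$. Otherwise apply Lemma A.1 to $\tilde\ell$. For $z=\mu/a^*$,
$$\max_\pm|z(1\pm\lambda)-1|=|z-1|+\lambda|z|\ge\min\{1,\lambda\}.$$
Hence $R(w)-\tilde\ell(a^*)\ge\frac1{50}\min\{1,\lambda\}^{2/\alpha}$. If $s\le B^2\epsilon^{-\alpha}/t$ and $t$ is large, then $\lambda^2\ge(100\epsilon)^\alpha$, so this excess is at least $2\epsilon$. Checking the sparsity and the risk of the algorithm's output therefore tests for a clique.

**Theorem 2.1 for separable classification.** Do not flip labels, and draw $i$ uniformly from $[j]$. A clique still gives a $k$-sparse separator.

Suppose there is no clique and $\|w\|_0\le s\le d^{1-\delta}$. For fixed $\zeta$ the blocks contribute $\theta_\zeta M_{i1}+\langle a_\zeta,g\rangle$, where $\|a_\zeta\|_0\le s$. As in (A.2), the averages of $\theta_\zeta$ and $a_\zeta$ are $\langle c,v\rangle$ and $Av$. By (2.1), some $\zeta$ satisfies $\theta_\zeta\le\kappa\|a_\zeta\|_1$.

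Put $\tau=\kappa/B\le1/2$. By (A.1), for this $\zeta$ and some $i$, every $g$ satisfies
$$y\langle w,x\rangle\le\theta_\zeta/B+y_i\langle a_\zeta,g\rangle\le\tau\|a_\zeta\|_1+y_i\langle a_\zeta,g\rangle.$$
By Lemma B.1, the error of $w$ is at least
$$\frac{11^{-1-8\tau^2s}-d^{-2}}{k\,(\kappa+1)!}.$$
If $s\le B^2\ln(1/\epsilon)/t$ and $t$ is large, this is at least $\epsilon^{1/4}/(12k(\kappa+1)!)$. That exceeds $\epsilon$, because $\epsilon\le k^{-2}$ and $k>t$. So the error of the output tests for a clique. □

### A.2. Proof of Theorem 2.3

Choose $C,d,h$ as above. Let $K$ be the least power of two with $K\ge4\kappa s^2$. Put $\Gamma=2\kappa K$, and let $K'$ be the least power of two with $K'\ge8\kappa^2\Gamma s^2$. Draw $y\in\{\pm1\}$, $g\in[K']^{n'}$ and $\xi\in[K]^n$ uniformly, and set
$$X=A^\top g+\Gamma yc+\xi.$$
Shift each $X_l$ by a fixed amount to make it nonnegative. The features are the $O(\log(\kappa s))$ binary digits of each shifted $X_l$, written as signs, together with constant features.

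If there is a clique, $\langle\bar v,X\rangle=\Gamma y+\langle\bar v,\xi\rangle$ has the sign of $y$. It is a linear function of $O(\kappa\log(\kappa s))$ features, and this is at most $k$ for large $t$.

Let $H\subset[n]$ index the $X_l$ whose digits the algorithm selects, so $|H|\le s$. Using linear programming, test whether some $u$ satisfies
$$\|u\|_\infty\le\kappa,\qquad(A^\top u)_H=c_H. \tag{A.4}$$
If there is no clique, such a $u$ exists, by duality applied to (2.1) for vectors supported on $H$. It remains to show that (A.4) makes the selected features useless, since then a successful run on a graph with a clique makes (A.4) infeasible.

We may take $u$ supported on the at most $\kappa s$ rows that meet $H$. Round $\Gamma u$ to the nearest integer vector $u'$. Then $\Gamma c_H=(A^\top u')_H+e$, with $e$ integral and $\|e\|_\infty\le\kappa$. Thus
$$X_H=\big(A^\top(g+yu')\big)_H+(\xi_H+ye).$$
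For either label, the total variation distance between this law and that of $(A^\top g)_H+\xi_H$ is at most
$$\|u'\|_1/K'+\|e\|_1/K\le1/(2s).$$
Every function of $X_H$ therefore has error at least $\frac12-\frac1{2s}$. □

### A.3. Proof of Theorem 2.4

We first build a system that is sound up to a small power of $N$, and then amplify it.

**Directions.** Put $m=h-6$. A *slot* is an element of $[m]$, and a *type* is a two-element subset of $[h]$. For each slot and type we create a *group* of $q$ directions, so there are $G=m\binom h2$ groups. Put
$$\eta=\frac1{10G^2(2G+1)^{m+1}},$$
and let $q\ge12\binom h2^m$ be a constant large enough for Lemma B.2.

A *direction* of type $e$ is a vector of length $h$ that is zero on $e$ and has a new indeterminate in each other coordinate. Let $\nu$ be the total number of indeterminates, and let $\mathbb K$ be the field of rational functions in them over $\mathbb F_p$. Any $h-2$ distinct directions are linearly independent over $\mathbb K$. Indeed, Hall's theorem gives a square submatrix with nonzero diagonal, and distinct indeterminates cannot cancel in its determinant.

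Let $P_r$ be the set of polynomials of degree less than $r$ in each indeterminate. By Bertrand's postulate we can choose the prime $p$, and add $O(N)$ isolated vertices, so that $N=p^{\nu^\nu}=|P_\nu|$. Identify the vertices with $P_\nu$. Note that
$$|P_{\nu+1}|=N^{(1+1/\nu)^\nu}\le N^3.$$

**Tables and atoms.** A *table* $\mathbf a$ is a choice of one direction for each slot. There are $T=(q\binom h2)^m$ tables. Two tables are *neighbors* if they differ in exactly one slot.

Let $V_{\mathbf a}\subset\mathbb K^h$ be the span of the directions of $\mathbf a$. Choose $m$ rows on which these directions have a nonzero minor. Adjoining the column $z$ and one of the six other rows gives a determinant that is linear in $z$. These six determinants define a map $\pi_{\mathbf a}:\mathbb K^h\to\mathbb K^6$ with kernel $V_{\mathbf a}$. Its coefficients are multilinear in the indeterminates of $\mathbf a$, so $\pi_{\mathbf a}(P_\nu^h)\subset P_{\nu+1}^6$.

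An *atom* of $\mathbf a$ is a coset of $V_{\mathbf a}$ whose image under $\pi_{\mathbf a}$ lies in $P_{\nu+1}^6$. If all directions of $\mathbf a$ have the same type $e$, the two coordinates in $e$ are constant on each coset. In that case we also require that they be adjacent vertices. Each table has at most $N^{18}$ atoms, however large $h$ is.

**The base system.** Keep each atom independently with probability $\psi$, a power of $1/2$ in $[N^{-1/T},2N^{-1/T}]$. Each kept atom is a variable. For neighbors $\mathbf a,\mathbf a'$ and each coset of $V_{\mathbf a}+V_{\mathbf a'}$, write one equation: the variables of $\mathbf a$ in the coset have the same sum as those of $\mathbf a'$. Omit empty equations.

Let $A_0$ be the direct sum of $10N$ independent copies of this system. Let $c_0$ indicate the atoms of one fixed table, in all copies. Then $A_0$ has $O(N^{19})$ rows and columns, and $O(1)$ nonzeros per column.

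If $z\in P_\nu^h$ is a clique, its $T$ cosets are atoms. With probability at least $1-e^{-10}$, some copy keeps all of them. Their indicator $\bar v_0$ then satisfies $A_0\bar v_0=0$ and $\langle c_0,\bar v_0\rangle=1$.

Put $s_0=N^{1/(4qT)}$.

**Lemma A.2.** *With probability $1-o(1)$, the following holds in every copy. Let $S$ be a set of at most $s_0$ kept atoms of a table $\mathbf a$. Let $u,u'$ be independent uniform directions from two given distinct groups not used by $\mathbf a$. Then*
$$\mathbb E\big[\,|S|-\#\{\text{classes of }S\text{ modulo }\operatorname{span}(u,u')\}\,\big]\le\eta|S|. \tag{A.5}$$

*Proof.* Split the $q^2$ pairs $(u,u')$ into $q$ perfect matchings. It suffices to prove (A.5) for a uniform pair from one matching $\{(u_a,u'_a)\}_{a\in[q]}$. Identify atoms with their images in $\mathbb K^6$, and put $K_a=\pi_{\mathbf a}(\operatorname{span}(u_a,u'_a))$.

The space $V_{\mathbf a}+\operatorname{span}(u_a,u'_a)$ has dimension $h-4$, and each direction has $h-2$ nonzero coordinates. So there are coordinates $i$ in the support of $u_a$ and $i'$ in the support of $u'_a$ whose unit vectors are independent modulo that space. Let $\partial_a$ be the sum of the partial derivatives with respect to the indeterminates $(u_a)_i$ and $(u'_a)_{i'}$.

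This derivation commutes with $\pi_{\mathbf a}$ and annihilates $u_b,u'_b$ for $b\ne a$. It sends $u_a,u'_a$ to the two unit vectors. Hence $\partial_aK_b\subset K_b$ for $b\ne a$, and $\partial_ax\notin K_a$ for nonzero $x\in K_a$. Thus Lemma B.2 applies.

Call a nonempty set of atoms a *core* if each of its points is congruent to another of its points modulo $K_a$ for at least $\eta q$ values of $a$. Number the points of a core of size $j$, and record for each point and each $a$ one such partner, if there is one. There are at most $j^{qj}$ possible records.

By Lemma B.2, the configurations satisfying the congruences in the record of a core form a $\mathbb K$-space of dimension $D\le q^{-m-1}j\le j/(12T)$. Constant configurations show that $D\ge6$, so $j\ge72T$. A configuration is determined by $D$ suitable coordinates. Each record therefore belongs to at most $N^{3D}\le N^{j/(4T)}$ cores.

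For $j\le s_0$ we also have $j^{qj}\le N^{j/(4T)}$. The expected number of kept cores of size at most $s_0$ is thus at most
$$\sum_{j\ge72T}N^{j/(2T)}\psi^j=O(N^{-36}).$$
A union bound covers the $O(N)$ choices of copy, table, groups and matching.

If no such core is kept, we can delete the points of $S$ one at a time, each having a remaining partner for fewer than $\eta q$ values of $a$. Summing over the deletions gives $\sum_a(|S|-|S/K_a|)\le\eta q|S|$, which is (A.5). □

**Lemma A.3.** *If the conclusion of Lemma A.2 holds and the graph has no $h$-clique, then $\|v\|_1=O(\|A_0v\|_1)$ for all $v$ with $\|v\|_0\le s_0$.*

*Proof.* It suffices to treat one copy. The *weight* of an atom $x$ is $|v_x|$, and we ignore atoms of weight zero.

Select one uniform direction from every group. The *box* is the set of tables made of selected directions. Each table is in the box with probability $q^{-m}$, and has fewer than $G$ neighbors in it. All tables and directions below are from the box.

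*Step 1: good atoms.* An atom $x$ of $\mathbf a$ is *crowded* if, for some two directions $u,u'$ outside $\mathbf a$, the other atoms of $\mathbf a$ in $x+\operatorname{span}(u,u')$ have total weight above $|v_x|/4$. Two distinct uncrowded atoms of $\mathbf a$ cannot be congruent modulo two or fewer further directions.

Apply (A.5) to the sets $\{x:|v_x|>\tau\}$ and integrate over $\tau$. It follows that the expected weight outside the heaviest atoms of the classes is at most $\eta$ times the weight of the table. In each class, the atoms crowded by $u,u'$ weigh at most five times the weight outside the heaviest atom. So the expected crowded weight in the box is at most $5\eta G^2q^{-m}\|v\|_1$.

An atom $x$ is *good* if it is uncrowded and every equation linking it to a neighbor in the box has residual at most $|v_x|/4$ in absolute value. Each such equation contains at most two uncrowded atoms. The weight $b_0$ of atoms that are not good therefore satisfies
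$$\mathbb Eb_0\le5\eta G^2q^{-m}\|v\|_1+8\|A_0v\|_1. \tag{A.6}$$

The *partners* of $x$ in a neighboring table are the atoms of that table that share an equation with $x$. Equivalently, they intersect $x$ as affine subspaces. If $x$ is good, these partners have total weight at least $|v_x|/2$, and at most one of them is good. Distinct good atoms of a table have disjoint sets of partners in a given neighbor.

Call good atoms *$0$-good*. Call a good atom *$(r+1)$-good* if it has an $r$-good partner in every neighbor. If $b_r$ is the weight of the atoms that are not $r$-good, the preceding paragraph gives $b_{r+1}\le b_0+2Gb_r$. Hence $b_{m+1}\le(2G+1)^{m+1}b_0$.

We show below that an $(m+1)$-good atom yields a clique. Granting this, no box has such an atom, so
$$q^{-m}\|v\|_1=\mathbb Eb_{m+1}\le(2G+1)^{m+1}\mathbb Eb_0.$$
By (A.6) and the choice of $\eta$, this gives $\|v\|_1\le16q^m(2G+1)^{m+1}\|A_0v\|_1$.

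*Step 2: one atom in each table.* Start from an $(m+1)$-good atom. Every walk of at most $m+1$ steps from its table lifts uniquely to a walk through good partners. Each step places a new direction in some slot.

The following changes preserve the final atom:

* exchanging two consecutive steps in different slots;
* merging two consecutive steps in the same slot, or deleting both if they cancel.

In each case the old and new segments start at the same atom, and together use at most $m+2$ directions. They end at good atoms of the same table that are congruent modulo the span of those directions. These atoms must be equal.

The changes reduce any walk to the one that alters each necessary slot once, in increasing order. So the final atom $x_{\mathbf a}$ depends only on the final table $\mathbf a$. Every table is reached within $m$ steps, and one more step reaches any neighbor. Hence $x_{\mathbf a}$ and $x_{\mathbf a'}$ intersect whenever $\mathbf a,\mathbf a'$ are neighbors.

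*Step 3: a common point.* Suppose that, for each choice $\mathbf a$ of directions in the first $j$ slots, we have a coset $x_{\mathbf a}$ of their span, and that the cosets of neighboring choices intersect. Step 2 provides this for $j=m$.

Fix a choice $\mathbf b$ for the first $j-1$ slots. Modulo $V_{\mathbf b}$, the cosets $x_{\mathbf b,u}$ are pairwise intersecting lines. No three are coplanar, because their directions are independent. So they pass through a single point, that is, a coset $x_{\mathbf b}$ of $V_{\mathbf b}$.

For neighbors $\mathbf b,\mathbf b'$, the difference $x_{\mathbf b}-x_{\mathbf b'}$ lies in $V_{\mathbf b}+V_{\mathbf b'}+\mathbb Ku$ for every $u$ in slot $j$. Using two different $u$ shows that it lies in $V_{\mathbf b}+V_{\mathbf b'}$. Thus $x_{\mathbf b}$ and $x_{\mathbf b'}$ intersect.

Descending to $j=0$ gives a point $z\in\mathbb K^h$ that lies in every $x_{\mathbf a}$. For each type $e$, the box has a table all of whose directions have type $e$. So every two coordinates of $z$ are adjacent vertices, and $z$ is a clique. □

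**Amplification.** Put $Q=N^{C-20}$, $s=Q/N$, $\Delta=16(C+1)$ and $L=4qTC$. Create levels $0,\dots,L$. Each level consists of $\Delta Q$ *cells*, and each cell has its own copy of the variables and equations of $A_0$.

Form a bipartite graph from the variables of one level to the cells of the next. Split the cells into $\Delta$ parts of size $Q$, and give each variable one uniform neighbor in each part. For a set of $j\le s$ variables, each choice repeats an earlier one with conditional probability at most $1/N$. So the probability that some such set has fewer than $\frac{15}{16}\Delta j$ neighbors is at most
$$\sum_{j\ge1}\big(N^C2^\Delta N^{-\Delta/16}\big)^j=o(1).$$

Let $E$ be the adjacency matrix of this graph. Write $v_i$ for the variables of level $i$, and $v_{i,r}$ for those of its cell $r$. For $i\ge1$ and every $r$, add the equation
$$\langle c_0,v_{i,r}\rangle=(Ev_{i-1})_r. \tag{A.7}$$
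This defines $A$. Let $c$ equal $c_0$ on one cell of level $0$ and zero elsewhere. The size, column sparsity and construction time are as claimed.

If there is a clique, put $\bar v_0$ in that cell and zero in the rest of level $0$. Then set $v_{i,r}=(Ev_{i-1})_r\bar v_0$ for $i\ge1$. This is an integer solution whose $\ell_1$ norm is at most $\sum_{i\le L}T(\Delta T)^i=O(1)$.

Suppose there is no clique and $\|v\|_0\le s$. We show by downward induction that level $i$ has a set $Z_i$ of at most $s/s_0^{L-i}$ variables outside which $v_i$ has $\ell_1$ norm $O(\|Av\|_1)$. For $i=L$, take the support.

Given $Z_i$, let $Y$ be the set of cells with more than $s_0$ variables in $Z_i$. Then $|Y|\le|Z_i|/s_0$. In any other cell write $v_{i,r}=v'+v''$, where $v'$ is the part on $Z_i$. Lemma A.3 and the bounded column sparsity give
$$\|v'\|_1=O(\|A_0v'\|_1)=O(\|A_0v_{i,r}\|_1+\|v''\|_1).$$
So the cells outside $Y$ have total $\ell_1$ norm $O(\|Av\|_1)$. By (A.7), the same bound holds for $Ev_{i-1}$ outside $Y$. Lemma B.3 now supplies $Z_{i-1}$.

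Since $s_0^L=N^C>s$, the set $Z_0$ is empty. The number of levels is constant, so $|\langle c,v\rangle|\le\|v_0\|_1=O(\|Av\|_1)$. Take $\kappa$ larger than all the constants. □

### A.4. Proofs of Lemma 4.1 and Theorem 4.2

Restrict to $k$ coordinates that contain the support of $\bar w$. Consider the cone of vectors $v$ such that, for every $x\in\mathcal A^k$, the number $\langle v,x\rangle$ is zero or has the sign of $\langle\bar w,x\rangle$. This cone is polyhedral, and it is pointed because $\mathcal A^k$ spans $\mathbb R^k$. So $\bar w$ is a sum of at most $k$ nonzero vectors $v_j$ on extreme rays.

Each $v_j$ is orthogonal to $k-1$ independent vectors of $\mathcal A^k$. Let $\tau_j$ be the least nonzero value of $|\langle v_j,x\rangle|$. Those $k-1$ vectors and a minimizing $x$ are the rows of an invertible matrix $M$, and $v_j$ is $\pm\tau_j$ times a column of $M^{-1}$. Hence $\|v_j\|_1\le\chi_{\mathcal A}(k)\tau_j$.

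Put $w=\sum_j\min\{1,\tau/\tau_j\}v_j$. This has the required norm. For a given $x$, the nonzero numbers $\langle v_j,x\rangle$ share one sign. Each is either unchanged or reduced to a magnitude of at least $\tau$. This proves Lemma 4.1. □

With $\tau=1$, replacing $\bar w$ by $w$ does not increase the squared, absolute or hinge loss on any example. With $\tau=\ln(2/\epsilon)$, it increases the logistic loss by at most $\epsilon/2$. Put $B_1=k\chi_{\mathcal A}(k)\tau$.

By [23, Theorem 2.4 and Corollary 2.6], forward greedy selection comes within $\epsilon/2$ of the best vector of $\ell_1$ norm at most $B_1$. It takes $O(B_1^2/\epsilon)$ steps for a convex loss with bounded second derivative, and $O(B_1^2/\epsilon^2)$ steps for a convex Lipschitz loss. Each step adds at most one feature.

For separable data, scale $\bar w$ so that all margins are at least one, and take $\tau=1$. Under every reweighting of the examples, some feature then has correlation at least $1/B_1$ with the label in absolute value. AdaBoost therefore has error at most $\exp(-s/(2B_1^2))$ after $s$ rounds [22].

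If a bound exceeds $d$, solve the corresponding convex program on all features. This proves Theorem 4.2. □

## Appendix B. Technical Lemmas

**Lemma B.1.** *Let $g$ be a vector of independent uniform signs. Then $\Pr[\langle a,g\rangle\ge\|a\|_2/2]\ge3/32$ for every $a$. If $\|a\|_0\le s$ and $0<\tau\le1/2$, then*
$$\Pr[\langle a,g\rangle\ge\tau\|a\|_1]\ge11^{-1-8\tau^2s}.$$

*Proof.* The first claim follows from $\mathbb E\langle a,g\rangle^4\le3\|a\|_2^4$, the Paley–Zygmund inequality, and symmetry. For the second, split $a$ into at most $1+8\tau^2s$ disjointly supported pieces $a'$, each with at most $1/(4\tau^2)$ nonzeros. Each piece has $\|a'\|_2/2\ge\tau\|a'\|_1$. Apply the first claim to the pieces independently. □

The next lemma says that a configuration with many coincidences in generic directions has very few degrees of freedom. Derivations act on vectors coordinatewise.

**Lemma B.2.** *Fix $m$ and $\eta>0$, and let $q$ be sufficiently large. Let $K_1,\dots,K_q$ be subspaces of $\mathbb K^6$, and let $\partial_1,\dots,\partial_q$ be derivations of the field $\mathbb K$. Assume that $\partial_aK_b\subset K_b$ for $a\ne b$, and that $\partial_ax\notin K_a$ for nonzero $x\in K_a$.*

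*Consider a loopless multigraph on a finite set $S\subset\mathbb K^6$, with edges colored by $[q]$. Suppose that every edge $xx'$ of color $a$ has $x-x'\in K_a$, and that every point meets at least $\eta q$ colors. Then the space of maps $f:S\to\mathbb K^6$ with $f(x)-f(x')\in K_a$ on all edges of each color $a$ has dimension at most $q^{-m-1}|S|$.*

*Proof.* For $I\subset[q]$, let $W(I)$ be the space of maps satisfying the constraints with colors in $I$, and let $D(I)=\dim W(I)$. Let $\mathrm{cc}(I)$ be the number of connected components of the graph on $S$ formed by those colors. Orient the edges arbitrarily, and let $\delta_af$ list the differences of $f$ along the edges of color $a$. Write $r_a(I)$ for the rank of $\delta_a$ on $W(I)$.

We claim that for $J\subset I$,
$$D(I\setminus J)\ge D(I)+\sum_{a\in J}r_a(I). \tag{B.1}$$
Consider the linear map on $W(I\setminus J)$ that sends $f$ to $(\delta_af\bmod K_a)_{a\in J}$. Its kernel is $W(I)$. If $f\in W(I)$ and $a\in J$, then $\partial_af\in W(I\setminus\{a\})$. The image of $\partial_af$ is $\partial_a\delta_af\bmod K_a$ in component $a$, and zero elsewhere. By the Leibniz rule, $x\mapsto\partial_ax\bmod K_a$ is $\mathbb K$-linear on $K_a$, and it is injective by assumption. So the image contains a subspace of dimension $r_a(I)$ in each component $a$. This proves (B.1).

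We bound the sum in (B.1) in two ways. First, a map annihilated by all $\delta_a$ with $a\in J$ is constant on the components of $J$. So the sum is at least $D(I)-6\,\mathrm{cc}(J)$, and
$$D(I)\le\tfrac12D(I\setminus J)+3\,\mathrm{cc}(J). \tag{B.2}$$
Second, for each component $Z$ of $I$, the map that is the identity on $Z$ and zero elsewhere lies in $W(I)$. So $r_a(I)$ is at least the number of components of $I$ that contain color $a$, and
$$D(I\setminus J)\ge\sum_Z\#\{a\in J:\text{color }a\text{ occurs in }Z\}. \tag{B.3}$$

Let $\bar D(\theta)$ and $\overline{\mathrm{cc}}(\theta)$ be the expectations of $D(I)/|S|$ and $\mathrm{cc}(I)/|S|$ when $I$ contains each color independently with probability $\theta$. Inequality (B.2) gives
$$\bar D(\theta'+2\theta)\le\tfrac12\bar D(\theta')+3\,\overline{\mathrm{cc}}(2\theta).$$
Start from $\bar D(0)=6$ and apply this $r$ times, where $2r\theta\le1$. We obtain
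$$\bar D(2r\theta)\le6\cdot2^{-r}+6\,\overline{\mathrm{cc}}(2\theta).$$

Next take $I$ at rate $2\theta$, and let $J$ contain each color of $I$ with probability $1/2$. By the Chernoff bound, a given point meets fewer than $\eta\theta q$ colors of $I$ with probability at most $e^{-\eta\theta q/4}$. Then (B.3) gives
$$\bar D(\theta)\ge\tfrac12\eta\theta q\,\big(\overline{\mathrm{cc}}(2\theta)-e^{-\eta\theta q/4}\big).$$

For $\theta\ge q^{-1/2}$, the last two inequalities yield
$$\bar D(2r\theta)\le6\cdot2^{-r}+6e^{-\eta\sqrt q/4}+\frac{12}{\eta\sqrt q}\,\bar D(\theta).$$
Take $r=\lceil\log_2q\rceil^2$ and iterate $2m+3$ times from $\theta=q^{-1/2}$. For large $q$ all the rates stay below one, and the result is $O(q^{-m-3/2})$. Since $D([q])\le D(I)$ for every $I$, the lemma follows. □

**Lemma B.3.** *Let $E$ be the adjacency matrix of a bipartite graph with left degree $\Delta\ge16$, in which every set of $j\le s$ left vertices has at least $\frac{15}{16}\Delta j$ neighbors. Let $v$ be a vector on the left side with $\|v\|_0\le s$, and let $Y$ be a set of right vertices. Then some left set $Z$ with $|Z|\le|Y|$ satisfies $\|v_{Z^c}\|_1\le\|(Ev)_{Y^c}\|_1$.*

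*Proof.* Write $\mathcal N(Z)$ for the neighborhood of $Z$. Start with $Z=\emptyset$. While some vertex in the support of $v$ and outside $Z$ has more than $\Delta/4$ neighbors in $Y\cup\mathcal N(Z)$, add it to $Z$. At the end,
$$\tfrac{15}{16}\Delta|Z|\le|Y\cup\mathcal N(Z)|\le|Y|+\tfrac34\Delta|Z|,$$
so $|Z|\le|Y|$.

Put $v'=v_{Z^c}$, and give each edge the weight $|v'_x|$ of its left endpoint $x$. Edges that end outside $Y\cup\mathcal N(Z)$ have total weight at least $\frac34\Delta\|v'\|_1$. At each right vertex, mark one heaviest edge. Applying expansion to the sets $\{x:|v'_x|>\tau\}$ and integrating over $\tau$ shows that the unmarked edges have total weight at most $\frac1{16}\Delta\|v'\|_1$.

Outside $Y\cup\mathcal N(Z)$ we have $Ev=Ev'$. Therefore
$$\|(Ev)_{Y^c}\|_1\ge\big(\tfrac34-\tfrac2{16}\big)\Delta\|v'\|_1\ge\|v'\|_1.\qquad\square$$
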